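# A reflection principle for the posterior overflow rate in Geo/G/1 discrete-time queueing models

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Bayesian nonparametric analysis of a Geo/G/1 queue, the overflow rate is the Cramér–Lundberg approximation to the probability that the buffer content reaches a level $N$. Its posterior law has an atom at one, whose size $\kappa$ is the posterior probability of instability. We ask how this atom is related to the rest of the posterior. The answer rests on a symmetry of the Dirichlet process that exchanges stable and unstable queues, and whose Radon–Nikodym derivative is the overflow rate itself.

Let $D$ be the spare capacity seen in the sample, corrected by the prior. Suppose that $D>0$ and that the priors for arrivals and services combine into one Dirichlet process. Then, at every sample size, the posterior mean overflow rate equals $2\kappa$ at $N=D$. It lies below $2N\kappa/(2N-D)$ for $D/2<N<D$, and above it for $N>D$.

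For i.i.d. data from any stable queue, a prior measure with rapidly varying tail and $N$ proportional to $D$, the posterior has an asymptotically Pareto upper tail of index $D/(2N)$. When this index is less than one, the posterior mean is asymptotic to $2N\kappa/(2N-D)$. Both limit laws also hold for the true overflow probability.

*MSC:* 62F15; 60G57; 60K25

*Keywords:* Dirichlet process; Overflow rate; Geo/G/1 models; Stability; Conjugate random walk; Asymptotics

## 1. Introduction and preliminaries

A finite record of arrivals and services cannot prove that a queue is stable. In a Bayesian analysis some posterior mass remains on unstable and nearly unstable systems. This mass may be small, but so are the overflow probabilities that matter in teletraffic applications. Its strong effect on prediction is well known for Markovian queues; see Armero and Bayarri (1994).

We work in the nonparametric model of Conti (1999, 2004). Time is slotted, and one cell can be transmitted per slot. Given the parameters, the inter-arrival times $T_i$ and the service times $S_i$ are all independent, with

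$$P(T_i=k)=\lambda(1-\lambda)^{k-1},\qquad P(S_i=k)=b(k),\qquad k\geqslant1 .$$

The first $n$ pairs $(T_i,S_i)$ are observed. Put $B(z)=\sum_k b(k)z^k$, $\rho=\lambda B'(1)$ and $G(z)=1-\lambda-z+\lambda B(z)$. For $\rho<1$ the equilibrium waiting time has generating function

$$W(z)=\frac{(1-\rho)(1-z)}{G(z)} .\tag{1}$$

Let $Q_N$ be the probability that this waiting time is at least $N$, with $Q_N=1$ if $\rho\geqslant1$. A buffer of $M$ cells corresponds to $N=M+1$. If $\bar z>1$ is the second positive zero of $G$ in the stable case, the *overflow rate* is

$$\theta_N=\frac{1-\rho}{\lambda B'(\bar z)-1}\,\bar z^{-N}I_{(\rho<1)}+I_{(\rho\geqslant1)} .\tag{2}$$

We allow any real $N>0$ in (2).

Conti (2004) approximates the posterior law of $\theta_N$ by the proper Bayesian bootstrap of Muliere and Secchi (1996). Stability is not assumed there, so that law has an atom at one, of size

$$\kappa=P(\rho\geqslant1\mid\text{data}).$$

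The second term of (2) looks like a mere convention, and the two terms live on disjoint parts of the parameter space. Our question is whether their posterior contributions are nevertheless related.

We show that they are. At one particular level $N=D$, computed from the data and the prior, the first term of (2) is the density that carries the stable part of a Dirichlet posterior onto its unstable part. It follows that the posterior mean of $\theta_N$, for every $N$, is determined by the unstable queues alone. It also follows that a change of regime takes place at $N=D/2$.

The closest exact result known to us concerns the two-colour Pólya urn. Following Antal et al. (2010), Wallstrom (2012) showed that the probability that the colours ever equalize is twice the probability that the initial minority prevails. In our model this is the case of service times at most two. His proof exchanges the two colours, a symmetry that is absent for general service times. Indeed, the identity is then false for $Q_N$ (Section 5). It survives for $\theta_N$.

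On the asymptotic side, Conti (1999) gives a large sample approximation to the posterior mean overflow rate. For levels proportional to $n$, Ganesh et al. (1998) and Ganesh and O'Connell (2000) obtain the exponential order of the predictive probability of ruin, the latter for Dirichlet priors on a compact space. Macci (2004) treats parametric models, and Henkes et al. (2026) study data-driven buffers on the same scale. A change of regime can be visible on that scale, but factors $e^{o(n)}$ are not. We obtain identities and inequalities for each $n$, and limits relative to $\kappa$ with exact constants, allowing unbounded and heavy-tailed service times.

Section 2 contains the reflection principle. Its consequences for fixed $n$ are in Section 3, and the limit laws are in Section 4. Section 5 gives an example and returns to the data of Conti (2004). All proofs are collected in Appendix A.

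## 2. Prior specifications and a reflection principle for the Dirichlet process

We use the following assumptions.

(P1) The prior of $b$ is a Dirichlet process driven by a finite measure $\beta(\cdot)$ of total mass $\beta$, with $\sum_k k\beta(k)<\infty$ and $\beta(k)>0$ for some $k\geqslant2$.

(P2) The prior of $\lambda$ is $\mathrm{Be}(\alpha_1,\alpha_2)$.

(P3) The two priors are independent.

These are the assumptions of Conti (2004), except that $\beta(\cdot)$ need not have full support. Several results also use

(P4) $\alpha_1=\beta$.

Thus the prior counts as many arrivals as service times, as a training sample would. From now on $P$ and $E$ are conditional on the data.

Let $p$ be the law of the net input in one slot, so that $p_{-1}=1-\lambda$ and $p_{k-1}=\lambda b(k)$. Define a measure $\gamma$ on $\{-1,0,1,\dots\}$ by

$$\gamma_{-1}=\alpha_2+\sum_{i=1}^n(T_i-1),\qquad \gamma_{k-1}=\beta(k)+\#\{i:S_i=k\}.$$

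The posterior of $\lambda$ is $\mathrm{Be}(n+\alpha_1,\gamma_{-1})$. Hence, under P1–P4, the posterior of $p$ is a Dirichlet process driven by $\gamma$. We call

$$D=-\sum_x x\gamma_x=\sum_{i=1}^n(T_i-S_i)+\alpha_2-\sum_{k\geqslant1}(k-1)\beta(k)\tag{3}$$

the *spare capacity*. Up to a constant, it is the number of slots observed minus the number of cells received.

The reflection principle holds on the whole real line. Call a finite measure $\eta$ *regular* if it charges both open half-lines and

$$\psi_\eta(t)=\int(e^{tx}-1)\,\eta(dx)$$

is finite for all real $t$. Then $\psi_\eta$ is strictly convex, and $\psi_\eta(t)/|t|\to\infty$ as $|t|\to\infty$. If $\psi'_\eta(0)\neq0$, there is exactly one $s\neq0$ with $\psi_\eta(s)=0$. Put

$$\eta^\dagger(dx)=e^{sx}\eta(dx),\qquad C=-\frac{\psi'_\eta(0)}{\psi'_\eta(s)}>0 .$$

For a probability measure, $\eta^\dagger$ is the step law of the classical associated, or conjugate, random walk (Feller, 1971, Chapter XII). Since $\psi_{\eta^\dagger}(t)=\psi_\eta(s+t)$, conjugation is an involution that sends $(s,C)$ to $(-s,1/C)$. It commutes with multiplication of $\eta$ by a constant, which leaves $s$ and $C$ unchanged.

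**Proposition 1.** *Let $\gamma$ be a finite measure on $\mathbb R$ that charges both open half-lines, with $\int|x|\,d\gamma<\infty$. Put $D=-\int x\,d\gamma$, and let $p$ be a Dirichlet process driven by $\gamma$. Then $p$ is a.s. regular with nonzero mean, and the law of $p^\dagger$ has density $Ce^{-Ds}$ with respect to the law of $p$. Equivalently, for every measurable $\Phi\geqslant0$,*

$$E[\Phi(p)]=E[\Phi(p^\dagger)\,Ce^{-Ds}].\tag{4}$$

**Proof.** Given in Appendix A.

For the queue, $\psi_p(t)=e^{-t}G(e^t)$ and $\psi_p'(0)=\rho-1$. In the stable case, therefore, $s=\log\bar z$ and $\psi'_p(s)=\lambda B'(\bar z)-1$, so that

$$Ce^{-Ds}=\theta_D\qquad(\rho<1).$$

The conjugate queue is unstable, with parameters $\lambda^\dagger=1-(1-\lambda)/\bar z$ and $b^\dagger(k)=b(k)\bar z^k/B(\bar z)$.

Regularity shows that (2) is a.s. well defined even if $\beta(\cdot)$ has no exponential moment. Without P4, the posterior has a density proportional to $\lambda^{\alpha_1-\beta}$ with respect to the Dirichlet law. Formula (4) then holds with the extra factor $(\lambda^\dagger/\lambda)^{\alpha_1-\beta}$ inside the right-hand expectation.

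## 3. Applications to the posterior mean of the overflow rate

Write $U=\{\rho>1\}=\{s<0\}$, so that $P(U)=\kappa$. In this section the sample is arbitrary, and nothing is assumed about how it was generated.

**Proposition 2.** *Under P1–P4, the following statements hold for all $N>0$ and $t>0$.*

(i) *The posterior mean overflow rate is*

$$E[\theta_N]=\kappa\left\{1+E\big[e^{(D-N)|s|}\,\big|\,U\big]\right\}=2\kappa+(D-N)\int_0^\infty e^{(D-N)v}P(s<-v)\,dv .\tag{5}$$

(ii) *With principal values of the powers,*

$$P(s<-t)=\frac{e^{-Dt/2}}{2\pi}\int_{-\infty}^{\infty}\prod_x\left(\cosh\frac{tx}2-iu\sinh\frac{tx}2\right)^{-\gamma_x}\frac{du}{1+iu}.$$

(iii) $P(s<-t)<\kappa\,e^{-Dt/2}$.

**Proof.** Given in Appendix A.

The nonlinear factor $C$ has disappeared from (5). Since $\kappa$ is the limit of (ii) as $t\downarrow0$, parts (i) and (ii) give the posterior mean by quadrature, with no simulation. Part (iii) uses the fact that at most one cell leaves in each slot.

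To pass from $\theta_N$ to $Q_N$ we use a form of the classical two-sided Lundberg bounds.

**Lemma 1.** *Let the net input law $p$ be regular with $\rho\neq1$. Then $C\leqslant1$ if $\rho<1$, and $C\geqslant1$ if $\rho>1$. If $p$ is supported by $\{-1,\dots,K\}$, then $|\log C|\leqslant K|s|$ and*

$$\theta_{N+K}\leqslant Q_N\quad(N\geqslant1),\qquad Q_N\leqslant\theta_{N-K}\quad(N>K).$$

**Proof.** Given in Appendix A.

**Proposition 3.** *Assume P1–P4 and $D>0$. Then*

$$E[\theta_D]=2\kappa ,\tag{6}$$

*and*

$$E[\theta_N]<\frac{2N}{2N-D}\,\kappa\quad\text{if }\frac D2<N<D,\qquad\quad E[\theta_N]>\frac{2N}{2N-D}\,\kappa\quad\text{if }N>D .\tag{7}$$

*If $\gamma$ is supported by $\{-1,\dots,K\}$, then $E[Q_N]\geqslant2\kappa$ for $1\leqslant N\leqslant D-K$, and $E[Q_N]\leqslant2\kappa$ for $N\geqslant D+K$.*

**Proof.** Given in Appendix A.

No buffer can bring the posterior mean below $\kappa$. By (7), the level $N=3D/4$ already brings it below $3\kappa$. Beyond that level a larger buffer gains less than a factor of three, whatever the service times in the sample.

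## 4. Large sample behaviour of the upper tail of the posterior

Consider a sequence of problems with $D>0$, and integer levels $N$ such that

$$N/D\to y\in(0,\infty).\tag{8}$$

For $R=\theta_N$ or $R=Q_N$ we study the two limit laws

$$\frac{P(R>v)}{\kappa}\to v^{-1/(2y)},\qquad 0<v<1,\tag{9}$$

$$\frac{E[R]}{\kappa}\to\begin{cases}\dfrac{2y}{2y-1},&y>1/2,\\[2mm]\infty,&y\leqslant1/2.\end{cases}\tag{10}$$

Put $\xi=D|s|/2$. By Proposition 2(iii), given $U$, the variable $\xi$ is stochastically smaller than a standard exponential variable. The limit laws describe the case in which this bound is asymptotically attained.

**Lemma 2.** *Assume P1–P4 and (8). Suppose that, conditionally on $U$, $\xi$ converges in law to a standard exponential variable and $C\to1$ in probability. Then (9) and (10) hold for $\theta_N$.*

**Proof.** Given in Appendix A.

We begin with bounded service times. The hypothesis involves only the driving measure.

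**Proposition 4.** *Assume P1–P4 and (8). Suppose that $\gamma$ is supported by $\{-1,\dots,K\}$, where $K$ may vary along the sequence, and that $K\gamma_{-1}/D^2\to0$. Then the hypotheses of Lemma 2 are satisfied, and (9) and (10) hold for both $\theta_N$ and $Q_N$.*

**Proof.** Given in Appendix A.

In particular, the factor in (7) cannot be replaced by a better function of $N/D$. For fixed $K$ and $\gamma_{-1}=O(n)$, the hypothesis holds as soon as $D/\sqrt n\to\infty$, so the load may tend to one.

We now turn to priors with unbounded support. Put $\bar\beta(k)=\sum_{j>k}\beta(j)$, and assume that this tail is rapidly varying:

(P5) $\bar\beta(k)>0$ for all $k$, and $\bar\beta(2k)/\bar\beta(k)\to0$.

Poisson, geometric, Weibull and lognormal tails all satisfy P5. The next result does not need P4.

**Proposition 5.** *Fix a prior satisfying P1–P3 and P5. Let the data be i.i.d. from a Geo/G/1 model with parameters $\lambda_0$ and $b_0$, where $\lambda_0\sum_k kb_0(k)<1$. Then, for almost every data sequence and all levels satisfying (8) as $n\to\infty$, the laws (9) and (10) hold for both $\theta_N$ and $Q_N$.*

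**Proof.** Given in Appendix A.

No moment of $b_0$ beyond the first is required, and the limits depend on the prior and the true model only through $y$. Law (9) also determines the extreme credibility limits. For $c>1$, the posterior quantile of $R$ of order $1-c\kappa$ tends to $c^{-2y}$.

Some restriction on the tail of the prior is necessary.

**Proposition 6.** *Fix a prior satisfying P1–P4, with $\bar\beta$ regularly varying of index $-a<-1$. Let the data be as in Proposition 5, with $b_0$ of bounded support. If (8) holds with $1/2<y<1$, then almost surely*

$$\limsup_{n\to\infty}\frac{E[\theta_N]}{\kappa}<\frac{2y}{2y-1}.$$

**Proof.** Given in Appendix A.

## 5. Discussion and application to real data

Identity (6) belongs to the approximation $\theta_N$, and fails for the probability that it approximates. Take $\gamma_{-1}=3$, $\gamma_2=1$, and no other mass outside $0$. Then $D=1$. The variable $w=p_2/(p_2+p_{-1})$ is $\mathrm{Be}(1,3)$, and $\kappa=P(w>1/3)=8/27$. In the stable case

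$$w=\frac1{1+\bar z+\bar z^2},\qquad C=\frac{\bar z+2}{2\bar z+1},\qquad Q_1=\frac{2w}{1-w}.$$

Therefore

$$E[\theta_1;\rho<1]=\int_1^\infty\frac{3z(z+2)(1+z)^2}{(1+z+z^2)^4}\,dz=\frac8{27},\qquad E[Q_1;\rho<1]=\int_0^{1/3}6w(1-w)\,dw=\frac7{27}.$$

For the ATM data in Conti (2004), $n=5328$, $\sum S_i=10954$ and $\sum T_i\approx21900$. The prior used there satisfies P5 but not P4, and (3) gives $D\approx10800$. For this traffic the critical level $D/2$ is thus about one cell per observed arrival. The buffers of 50 to 200 cells considered in that paper are far below it. They would be near it for records of a few hundred arrivals or fewer.

Finally, consider the proper Bayesian bootstrap based on $m$ resampled service times with average $\bar S^*_m$. Given the resample, the service time law is again a Dirichlet process of total mass $n+\beta$. The reflection principle therefore holds conditionally, with $D$ replaced by

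$$D^*=\gamma_{-1}-(n+\beta)(\bar S^*_m-1).$$

This variable has mean $D$ and standard deviation $(n+\beta)\sigma_b/\sqrt m$, where $\sigma_b^2$ is the predictive variance of a service time. With the ATM data and the value $m=25$ used there, the standard deviation is about $2600$. The bootstrap thus centres the critical level correctly, but blurs it by about a quarter of its value.

## Appendix A

Let $\Gamma$ be a gamma process with shape measure $\gamma$, and take $p$ to be $\Gamma$ divided by its total mass. We write $\langle\Gamma,f\rangle=\int f\,d\Gamma$, $\Gamma_x=\Gamma(\{x\})$ and $\psi=\psi_\Gamma$. The letter $c$ denotes positive constants that do not depend on $n$.

If $f>-1$ and $\int|\log(1+f)|\,d\gamma<\infty$, then $f$ is a.s. $\Gamma$-integrable (cf. Feigin and Tweedie, 1989), and

$$E\big[e^{-\langle\Gamma,f\rangle}\big]=\exp\Big\{-\int\log(1+f)\,d\gamma\Big\}.\tag{11}$$

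Consequently, if $g>0$ and $\int|\log g|\,d\gamma<\infty$, then for every measurable $\Psi\geqslant0$

$$E\big[\Psi(g\Gamma)\,e^{-\langle\Gamma,g-1\rangle}\big]=\exp\Big\{-\int\log g\,d\gamma\Big\}\,E[\Psi(\Gamma)].\tag{12}$$

Indeed, (11) gives (12) for $\Psi(\eta)=e^{-\langle\eta,f\rangle}$ with $f\geqslant0$ bounded, and these functionals determine the law. Formula (12) is the multiplicative quasi-invariance of the gamma process; see Tsilevich et al. (2000, Theorem 3), who trace it to Gelfand, Graev and Vershik.

**Proof of Proposition 1.** Taking $f=e^{tx}-1$ for all integers $t$ shows that $\Gamma$ is a.s. regular. For a regular $\eta$ put

$$\eta^{(t)}(dx)=e^{tx}\eta(dx),\qquad J_t(\eta)=e^{-Dt-\psi_\eta(t)},\qquad Z(\eta)=\int_{\mathbb R}J_t(\eta)\,dt .$$

The superlinear growth of $\psi_\eta$ gives $0<Z(\eta)<\infty$. From

$$\psi_{\eta^{(t)}}(u)=\psi_\eta(t+u)-\psi_\eta(t)\tag{13}$$

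we get $Z(\eta^{(t)})=Z(\eta)/J_t(\eta)$. With $g=e^{tx}$, formula (12) reads

$$E[\Psi(\Gamma)]=E\big[\Psi(\Gamma^{(t)})J_t(\Gamma)\big].\tag{14}$$

Apply (14) to $\Psi(\eta)=\Phi(\eta)/Z(\eta^{(-t)})=\Phi(\eta)J_{-t}(\eta)/Z(\eta)$, and integrate over $t$. By Tonelli's theorem,

$$E[\Phi(\Gamma)]=E\left[\frac1{Z(\Gamma)}\int_{\mathbb R}\Phi(\Gamma^{(t)})J_t(\Gamma)\,dt\right].\tag{15}$$

Averaging over the orbits of a group in this way is the device behind the generalised Gibbs sampler of Liu and Sabatti (2000).

Fix a regular $\eta$, and let $t_0$ be the minimum point of $\psi_\eta$. The measure $\eta^{(t)}$ has mean zero only for $t=t_0$. By (15), $\Gamma$ has a.s. a nonzero mean.

For $t\neq t_0$, let $\iota(t)$ be the other point at which $\psi_\eta$ takes the value $\psi_\eta(t)$. The map $\iota$ is a smooth involution of $\mathbb R\setminus\{t_0\}$. By (13) and implicit differentiation,

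$$s(\eta^{(t)})=\iota(t)-t,\qquad(\eta^{(t)})^\dagger=\eta^{(\iota(t))},\qquad|\iota'(t)|=-\frac{\psi_\eta'(t)}{\psi_\eta'(\iota(t))}=C(\eta^{(t)}).$$

Moreover $J_{\iota(t)}(\eta)=J_t(\eta)\exp\{-Ds(\eta^{(t)})\}$, because $\psi_\eta$ has the same value at the two points. The substitution $t\mapsto\iota(t)$ gives

$$\int\Phi\big((\eta^{(t)})^\dagger\big)J_t(\eta)\,dt=\int\Phi(\eta^{(t)})\,C(\eta^{(t)})\,e^{-Ds(\eta^{(t)})}J_t(\eta)\,dt .$$

Put $\eta=\Gamma$, divide by $Z(\Gamma)$, and use (15) on both sides. We obtain $E[\Phi(\Gamma^\dagger)]=E[\Phi(\Gamma)Ce^{-Ds}]$. Taking $\Phi$ to depend only on the normalized measure proves the statement about the density. Replacing $\Phi(p)$ by $\Phi(p^\dagger)$ gives (4). □

**Proof of Proposition 2.** Apply (4) to $\Phi=e^{(D-N)|s|}I_{(s<0)}$. Since conjugation changes the sign of $s$,

$$E\big[e^{(D-N)|s|};U\big]=E\big[Ce^{-Ns};s>0\big]=E[\theta_N]-\kappa .$$

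This is the first equality in (5). The second follows from Tonelli's theorem.

The function $\psi$ is negative exactly between its two zeros. Hence $\{s<-t\}=\{X>0\}$, where $X=\langle\Gamma,1-e^{-tx}\rangle$. Part (ii) is now an inversion of the kind familiar for Dirichlet means (Cifarelli and Regazzini, 1990). For $w=(1+iu)/2$, independence of the $\Gamma_x$ gives

$$E[e^{wX}]=\prod_x(1-w+we^{-tx})^{-\gamma_x}=e^{-Dt/2}\prod_x\left(\cosh\frac{tx}2-iu\sinh\frac{tx}2\right)^{-\gamma_x}.$$

Each factor of the last product has modulus at most one, and the factor $x=-1$ is $O(|u|^{-\gamma_{-1}})$. Thus the continuous integrable function $v\mapsto e^{v/2}P(X>v)$ has the integrable Fourier transform $E[e^{wX}]/w$. Inversion at $v=0$ proves (ii).

For (iii), put $r=t/2$ and $\tau(x)=\tanh(rx)$. By (13), $\psi_{\Gamma^{(r)}}(-2r)=-2\langle\Gamma,\sinh(rx)\rangle$. So (14) gives

$$e^{Dr}P(s<-2r)=E\big[e^{-\psi(r)};\ \langle\Gamma,\sinh(rx)\rangle>0\big].\tag{16}$$

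Write $\psi(r)=\langle\Gamma,\cosh(rx)-1\rangle+\langle\Gamma,\sinh(rx)\rangle$, and apply (12) with $g=\cosh(rx)$. Then

$$e^{Dr}P(s<-2r)=\prod_x\{\cosh(rx)\}^{-\gamma_x}\ E\big[e^{-\langle\Gamma,\tau\rangle};\ \langle\Gamma,\tau\rangle>0\big].\tag{17}$$

For every integer $x\geqslant-1$,

$$\tanh(rx)\leqslant x\tanh r,\qquad\sinh(rx)\geqslant x\sinh r.\tag{18}$$

These are equalities for $|x|\leqslant1$, and follow from concavity and convexity, respectively, for $x\geqslant2$. By the first inequality, $\{\langle\Gamma,\tau\rangle>0\}\subset U$. The expectation in (17) is therefore at most $\kappa$, while the product is less than one. □

**Proof of Lemma 1.** For $j\geqslant1$ put $h_j=\sum_{x\geqslant j}p_x/p_{-1}$, and let $|h|=\sum_jh_j$. Then

$$\psi_p(t)=p_{-1}(1-e^{-t})\Big(\sum_jh_je^{tj}-1\Big).$$

Hence $\rho<1$ if and only if $|h|<1$, and

$$\sum_jh_je^{sj}=1,\qquad C=\frac{\sum_jh_je^{sj}(1-e^{-sj})}{\sum_jh_je^{sj}\,j(1-e^{-s})}.\tag{19}$$

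So $C$ is a weighted average of the numbers $j^{-1}\sum_{i=0}^{j-1}e^{-si}$ over those $j$ with $h_j>0$. This proves the claims about $C$.

The claims about $Q_N$ are trivial for $\rho>1$. For $\rho<1$, formula (1) becomes $W(z)=(1-|h|)/(1-\sum_jh_jz^j)$. Setting $Q_N=1$ for $N\leqslant0$, we have for $N\geqslant1$

$$Q_N=\sum_jh_jQ_{N-j},\qquad 1-Q_N=(1-|h|)\sum_{l\geqslant0}h^{*l}([0,N)).\tag{20}$$

The sequence $e^{-Ns}$ satisfies the same recursion. The bounds $e^{-(N+K)s}\leqslant Q_N\leqslant e^{-Ns}$ hold for $-K<N\leqslant0$, and so for all $N\geqslant1$ by induction. It remains to use $e^{-Ks}\leqslant C\leqslant1$. □

**Proof of Proposition 3.** Equality (6) is (5) with $N=D$. For $N>D/2$ we have

$$2+(D-N)\int_0^\infty e^{(D/2-N)v}\,dv=\frac{2N}{2N-D}.$$

Inserting Proposition 2(iii) into (5) therefore gives (7), with the direction decided by the sign of $D-N$. The statements about $Q_N$ follow from (6) and Lemma 1, since $\theta_N$ is nonincreasing in $N$. □

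**Proof of Lemma 2.** By (5),

$$\frac{E[\theta_N]}\kappa=2+2\Big(1-\frac ND\Big)\int_0^\infty e^{2(1-N/D)u}\,P(\xi>u\mid U)\,du.\tag{21}$$

The conditional probability is at most $e^{-u}$ and tends to $e^{-u}$. Thus (10) follows by dominated convergence if $y>1/2$, and by Fatou's lemma if $y\leqslant1/2$.

Applying (4) to the indicator of $\{v<\theta_N<1\}$ gives

$$\frac{P(v<\theta_N<1)}{\kappa}=E\Big[Ce^{2\xi}\,I_{(Ce^{2\xi N/D}<1/v)}\ \Big|\ U\Big].$$

Since $C\geqslant1$ on $U$, the integrand is uniformly bounded along the sequence. The right-hand side therefore tends to

$$\int_0^{\log(1/v)/(2y)}e^{2u}e^{-u}\,du=v^{-1/(2y)}-1 .$$

Adding the atom at one proves (9). □

**Proof of Proposition 4.** Since $D\leqslant\gamma_{-1}$, we have $K/D\to0$. Given $U$, Proposition 2(iii) shows that $|s|=O_P(1/D)$. Hence $K|s|\to0$ in conditional probability, and $C\to1$ by Lemma 1.

Fix $u>0$ and put $r=u/D$. Proposition 2(iii), formula (16) and the second inequality in (18) give

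$$e^{-u}\geqslant P(\xi>u\mid U)\geqslant e^{-u}E\big[e^{-\psi(r)}\mid U\big].$$

It suffices to show that $\psi(r)\to0$ in conditional probability.

On $U$, the function $\psi$ vanishes at $s<0$ and at $0$. So $\psi(r)=\tfrac12r(r+|s|)\psi''(\zeta)$ for some $\zeta\in(s,r)$. By (19), $|h|\leqslant e^{K|s|}$. Since $x^2\leqslant K|x|$ on the support and $\langle\Gamma,|x|\rangle=\Gamma_{-1}(1+|h|)$,

$$\psi''(\zeta)\leqslant Ke^{K(r+|s|)}\big(1+e^{K|s|}\big)\Gamma_{-1}.$$

The probability of $U$ given $\Gamma_{-1}$ is a decreasing function of $\Gamma_{-1}$, so $E[\Gamma_{-1}\mid U]\leqslant\gamma_{-1}$. It follows that, given $U$,

$$0\leqslant\psi(r)=O_P(K\gamma_{-1}/D^2)\to0 .$$

Lemma 2 now applies to each of the levels $N$, $N+K$ and $N-K$. The result for $Q_N$ follows from Lemma 1. □

**Proof of Proposition 5.** Fix a data sequence along which

$$D/n\to\lambda_0^{-1}-\sum_kkb_0(k)>0,\qquad\gamma_{-1}/n\to\lambda_0^{-1}-1>0,\qquad\max_{i\leqslant n}S_i=o(n).$$

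Almost every sequence has these properties. We assume P4 in Steps 1–4 and remove it in Step 5.

*Step 1: a lower bound for $\kappa$.* A gamma density of shape $q\leqslant1$ is at least $qu^{-1}e^{-u}\geqslant qe^{-2u}$ for $u\geqslant1$. Gamma laws increase stochastically with their shape, and $\gamma([k,\infty))\geqslant\bar\beta(k)$. Integrating over $[v+1,v+2]$, we get

$$P\big(\Gamma([k,\infty))>v\big)\geqslant\min\{1,\bar\beta(k)\}\,e^{-2v-4},\qquad k\geqslant1,\ v\geqslant0 .\tag{22}$$

The event $U$ occurs if $\Gamma_{-1}\leqslant2\gamma_{-1}<k\Gamma([k,\infty))$. By independence and Markov's inequality,

$$\kappa\geqslant\tfrac12\min\{1,\bar\beta(k)\}\exp\{-4-4\gamma_{-1}/k\}.\tag{23}$$

Taking $k$ fixed and arbitrarily large gives $\kappa=e^{-o(n)}$.

*Step 2: removal of the long service times.* Fix $\delta\in(0,1)$, and let $K=2\lceil\delta n\rceil$. Take $n$ so large that $K\geqslant\max_iS_i$, $\gamma_{-1}\geqslant1$ and $D>0$. Put

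$$V=\sum_{x\leqslant K}x\Gamma_x,\qquad Y=\sum_{x>K}x\Gamma_x,\qquad\varepsilon=E\big[\min\{1,Y/|V|\}\big].$$

The variables $V$ and $Y$ are independent. We claim that $\varepsilon=o(\kappa)$.

In law, $V=V_0+V_1$ with independent terms. Here $V_0\geqslant0$ is the contribution of $\beta(\cdot)$, and $E[V_0]\leqslant c_0=\sum_kk\beta(k)$. The other term is

$$V_1=\sum_{i=1}^n(S_i-1)\mathcal E_i-\Gamma_{-1},$$

where the $\mathcal E_i$ are independent standard exponential variables.

The variable $V_1$ has mean at most $-D$ and variance $\sigma^2\geqslant1$. Its density is a convolution of log-concave densities, and so is log-concave. Such a density is bounded by $1/\sigma$ (Lovász and Vempala, 2007, Lemma 5.5).

Let $0<v\leqslant D/4$. By independence, $P(|V|\leqslant v,\,V_0>D/4)\leqslant(4c_0/D)(2v/\sigma)$. If instead $|V|\leqslant v$ and $V_0\leqslant D/4$, then $V_1\geqslant-D/2$. The density bound and Chebyshev's inequality give

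$$P(|V|\leqslant v)\leqslant\frac{8c_0v}D+\min\Big\{\frac{2v}\sigma,\frac{4\sigma^2}{D^2}\Big\}\leqslant c\Big(\frac vD\Big)^{2/3},$$

where we used $\min\{A_1,A_2\}\leqslant A_1^{2/3}A_2^{1/3}$. Hence $E[|V|^{-1/2}]\leqslant cD^{-1/2}$.

Next, $\min\{1,u\}\leqslant2(1-e^{-u})$ and $\log(1+u)\leqslant\sqrt u$ for $u\geqslant0$. By (11), for every $v>0$,

$$E[\min\{1,Y/v\}]\leqslant2\sum_{x>K}\gamma_x\log(1+x/v)\leqslant2v^{-1/2}\sum_{x>K}\sqrt x\,\beta(x+1).$$

By P5, the last sum is at most $\sum_{j\geqslant0}(2^{j+1}K)^{1/2}\bar\beta(2^jK)\leqslant c\sqrt K\,\bar\beta(K)$. Thus $\varepsilon\leqslant c\bar\beta(K)$.

On the other hand, (23) with $k=K/2$ gives $\kappa\geqslant c_\delta\bar\beta(K/2)$ for some $c_\delta>0$. The claim now follows from P5. Letting $\delta$ decrease to zero slowly enough, we obtain a sequence $K\to\infty$ with

$$\max_iS_i\leqslant K=o(n),\qquad\varepsilon=o(\kappa).$$

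*Step 3: the limit laws for $Q_N$.* A tilde denotes quantities computed from the restriction of $\Gamma$ to $\{-1,\dots,K\}$. This restriction is a gamma process with $\tilde D=D+o(1)$ and $K\gamma_{-1}/\tilde D^2\to0$, so Proposition 4 applies to it. We have

$$\tilde h_j\leqslant h_j,\qquad|h|-|\tilde h|=Y/\Gamma_{-1},\qquad1-|\tilde h|=-V/\Gamma_{-1}.$$

If $V>0$, both queues are unstable. If $V<0$, the two formulas in (20) give $Q_N\geqslant\tilde Q_N$ and $1-Q_N\geqslant(1-Y/|V|)_+(1-\tilde Q_N)$; both inequalities are trivial when $V+Y\geqslant0$. In all cases,

$$0\leqslant Q_N-\tilde Q_N\leqslant\min\{1,Y/|V|\},\qquad0\leqslant I_U-I_{\tilde U}\leqslant\min\{1,Y/|V|\}.$$

Therefore $\tilde\kappa/\kappa\to1$ and $E[Q_N-\tilde Q_N]=o(\kappa)$, which proves (10) for $Q_N$. For $0<v'<v$,

$$P(\tilde Q_N>v)\leqslant P(Q_N>v)\leqslant P(\tilde Q_N>v')+\varepsilon/(v-v').$$

Divide by $\kappa$, let $n\to\infty$, and then let $v'\uparrow v$. This proves (9) for $Q_N$.

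*Step 4: the limit laws for $\theta_N$.* We check the hypotheses of Lemma 2. By (19), $s\leqslant\tilde s$. Proposition 4 and $\tilde\kappa/\kappa\to1$ then give $\liminf P(\xi>u\mid U)\geqslant e^{-u}$. Proposition 2(iii) supplies the opposite bound.

It remains to treat $C$. On $U$ put $t=|s|$, and let

$$\chi_1(u)=e^{-u}-1+u,\qquad\chi_2(u)=1-e^{-u}-ue^{-u}.$$

Since $\psi(-t)=0$, we have $C=\langle\Gamma,\chi_1(tx)\rangle/\langle\Gamma,\chi_2(tx)\rangle$. Both functions are nonnegative, and their ratio tends to one at zero. Also $\chi_1(u)\leqslant u$ for $u\geqslant0$, and $\chi_2(-t)\geqslant t^2/2$. Hence

$$1\leqslant C\leqslant\sup_{0<|u|\leqslant Kt}\frac{\chi_1(u)}{\chi_2(u)}+\frac{2Y}{t\,\Gamma_{-1}}.$$

We may condition on $\tilde U$ instead of $U$, because $P(\tilde U\mid U)\to1$. The limit law of $\xi$ gives $Kt\to0$ in probability and $1/(nt)=O_P(1)$. The variable $Y$ is independent of $\tilde U$, and $E[Y]\to0$ by P1. The event $\{\Gamma_{-1}<\gamma_{-1}/2\}$ has exponentially small probability, which is $o(\kappa)$ by Step 1. Thus $C\to1$ in conditional probability, and Lemma 2 applies.

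*Step 5: arbitrary $\alpha_1$.* Let $E_0$ refer to the posterior obtained by replacing $\alpha_1$ with $\beta$. This change does not affect $D$. With $\nu=\alpha_1-\beta$, the actual posterior has density $\lambda^\nu/E_0[\lambda^\nu]$ with respect to that one. The moment formula for Beta laws gives $E_0[\lambda^\nu]\to\lambda_0^\nu$.

Both Beta posteriors give exponentially small mass to the complement of any neighbourhood of $\lambda_0$. If $I_U\leqslant\Phi\leqslant1$, then $E_0[\Phi]\geqslant e^{-o(n)}$ by Step 1. Hence $E[\Phi]/E_0[\Phi]\to1$, uniformly over such $\Phi$. All numerators and denominators in (9) and (10) are of this form. □

**Proof of Proposition 6.** Fix a data sequence as in the preceding proof. In law, $\langle\Gamma,x\rangle=Y_0+V_1$, where $V_1$ is as above and $Y_0\geqslant0$ is the whole contribution of $\beta(\cdot)$. Therefore

$$\kappa\leqslant P(V_1>-D/2)+P(Y_0>D/2).$$

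The first term is exponentially small by Chernoff's bound, since the $S_i$ are bounded.

The law of $Y_0$ is infinitely divisible and does not depend on $n$. By Potter's bounds, the tail of its Lévy measure at $u\to\infty$ satisfies

$$\int_0^\infty\bar\beta(\lfloor u/w\rfloor+1)\,\frac{e^{-w}}w\,dw\sim\bar\beta(\lceil u\rceil)\int_0^\infty w^{a-1}e^{-w}\,dw .$$

An infinitely divisible law on $[0,\infty)$ whose Lévy tail is regularly varying has a tail asymptotically equal to it (Embrechts et al., 1979). Hence $\kappa=O(\bar\beta(\lceil D\rceil))$.

Now take $r=1/D$ in (17). Since $\{\langle\Gamma,\tau\rangle>0\}\subset U$,

$$e\,P(\xi>1,\,U)\leqslant\kappa-(1-e^{-1})\,P(\langle\Gamma,\tau\rangle>1).$$

Moreover $\langle\Gamma,\tau\rangle\geqslant\tanh(1)\,\Gamma([D,\infty))-\Gamma_{-1}/D$, and $\gamma_{-1}/D$ is bounded. Inequality (22), which does not use P5, gives $P(\langle\Gamma,\tau\rangle>1)\geqslant c\bar\beta(\lceil D\rceil)$.

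Thus $\limsup P(\xi>1\mid U)<e^{-1}$. By monotonicity, the nonnegative difference $e^{-u}-P(\xi>u\mid U)$ stays bounded away from zero on a fixed interval to the right of $1$. Since $1/2<y<1$, the conclusion follows from (21). □

## References

Antal, T., Ben-Naim, E., Krapivsky, P.L., 2010. First-passage properties of the Pólya urn process. J. Stat. Mech., P07009.

Armero, C., Bayarri, M.J., 1994. Bayesian prediction in M/M/1 queues. Queueing Systems 15, 401–417.

Cifarelli, D.M., Regazzini, E., 1990. Distribution functions of means of a Dirichlet process. Ann. Statist. 18, 429–442.

Conti, P.L., 1999. Large sample Bayesian analysis for Geo/G/1 discrete time queueing models. Ann. Statist. 27, 1785–1807.

Conti, P.L., 2004. Bootstrap approximations for Bayesian analysis of Geo/G/1 discrete-time queueing models. J. Statist. Plann. Inference 120, 65–84.

Embrechts, P., Goldie, C.M., Veraverbeke, N., 1979. Subexponentiality and infinite divisibility. Z. Wahrsch. Verw. Gebiete 49, 335–347.

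Feigin, P.D., Tweedie, R.L., 1989. Linear functionals and Markov chains associated with Dirichlet processes. Math. Proc. Cambridge Philos. Soc. 105, 579–585.

Feller, W., 1971. An Introduction to Probability Theory and Its Applications, Vol. II, 2nd Edition. Wiley, New York.

Ganesh, A., Green, P., O'Connell, N., Pitts, S., 1998. Bayesian network management. Queueing Systems 28, 267–282.

Ganesh, A.J., O'Connell, N., 2000. A large-deviation principle for Dirichlet posteriors. Bernoulli 6, 1021–1034.

Henkes, Y., van Parys, B.P.G., Zwart, B., 2026. Decision-centric large deviations for data-driven capital buffers in ruin models. arXiv:2607.17732.

Liu, J.S., Sabatti, C., 2000. Generalised Gibbs sampler and multigrid Monte Carlo for Bayesian computation. Biometrika 87, 353–369.

Lovász, L., Vempala, S., 2007. The geometry of logconcave functions and sampling algorithms. Random Structures Algorithms 30, 307–358.

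Macci, C., 2004. Large deviations estimates for some level crossing probabilities in Bayesian setting. Rend. Sem. Mat. Univ. Politec. Torino 62 (2).

Muliere, P., Secchi, P., 1996. Bayesian nonparametric predictive inference and bootstrap techniques. Ann. Inst. Statist. Math. 48, 663–673.

Tsilevich, N., Vershik, A., Yor, M., 2000. Distinguished properties of the gamma process, and related topics. arXiv:math/0005287.

Wallstrom, T.C., 2012. The equalization probability of the Pólya urn. Amer. Math. Monthly 119, 516–518.
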